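\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\wG}{\mathrel{\overset{w}{\geq}_{\Gamma}}}

\title{Comparing redundancy allocations in matroid systems under an arbitrary exchangeable copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Majorization results for systems with dependent components deal almost exclusively with series, parallel and $k$-out-of-$n$ structures. We study the coherent systems whose minimal path sets are the bases of a matroid, a class which contains every all-terminal network. When the $i$th component is a parallel block of $m_i\geq 1$ units, we prove that majorization of the allocations, with respect to the symmetry group of the system, implies the usual stochastic order for every exchangeable joint law of the units. The key result is that the reciprocal of each coefficient in the $H$-form of the reliability polynomial extends to a convex function of the allocation. We deduce comparisons for heterogeneous components under any Archimedean copula, subject to a concavity condition on the marginals. For any coherent system outside the class, the ordering already fails for two copies in series with independent units.

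\bigskip
\noindent Coherent systems, redundancy allocation, network reliability, exchangeability, copulas, group majorization, matroids.

\section{Introduction}

A basic question in reliability theory is how the lifetime of a coherent system responds when its components are made more alike. Pledger and Proschan (1971) answered it, in terms of majorization, for $k$-out-of-$n$ systems with independent components and proportional hazards. The corresponding design question is how to distribute a stock of redundant units. For series and $k$-out-of-$n$ systems with independent and identically distributed (i.i.d.) units, more balanced allocations are better (see Shaked and Shanthikumar, 1992, and Hu and Wang, 2009).

Many later works allow dependence. Archimedean copulas are used for parallel systems in Li and Fang (2015) and for $k$-out-of-$n$ systems in Arab et al.\ (2026). Torrado (2026) aims at general coherent systems, arbitrary copulas and arbitrary marginals, and obtains comparisons whenever the distortion function is Schur-concave or Schur-convex. However, with three or more components, these conditions hold on the whole unit cube only for parallel and series systems, whatever the copula (Proposition \ref{rigid}). Networks need a different method.

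The closest result for such structures comes from combinatorics. Using the Lorentzian polynomials of Br\"and\'en and Huh (2020), Kova\v{c}evi\'c (2026, Theorem 5.1) proved that the probability that an i.i.d.\ sample spans a matroid is log-concave in the sampling distribution. Taking a Poisson sample size, one can deduce the comparisons below for i.i.d.\ units, and hence for mixtures of i.i.d.\ laws. Such mixtures exclude negatively correlated failures, and in particular the case where a prescribed number of units fail.

In this work we cover all exchangeable laws. For a system whose minimal path sets are the bases of a matroid, and allocations giving at least one unit to each component, we show that averaging an allocation over symmetries of the system stochastically increases the lifetime (Theorem \ref{main}). Nothing beyond exchangeability is required of the copula or of the marginal distribution. This follows from a convexity property of each individual coefficient of the reliability polynomial (Theorem \ref{convex}). These coefficients form the $h$-vector of a matroid complex, whose log-concavity for a fixed matroid is due to Ardila et al.\ (2023) and Berget et al.\ (2023). Our inequality relates the $h$-vectors of different allocations and, to the best of our knowledge, is new.

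The proof uses the Hodge theory of Adiprasito et al.\ (2018), the expression of the $h$-vector by intersection numbers from Berget et al.\ (2023), and a determinant argument from Huh et al.\ (2022). The new step is Lemma \ref{replace}, which lets us differentiate all factors of the intersection number in one common direction.

The words increasing and decreasing are used in the weak sense, and $X\leq_{ST}Y$ means $P(X>t)\leq P(Y>t)$ for all $t$. We put $E=\{1,\ldots,n\}$ and $x(A)=\sum_{i\in A}x_i$. The majorization orders are given in Definition \ref{maj} in the Appendix. For matroid terminology, see Oxley (2011).

Section \ref{general} contains the results for arbitrary exchangeable copulas. Section \ref{arch} treats Archimedean copulas with general marginals. Section \ref{indep} uses the independent case to obtain a converse, and Section \ref{concl} concludes. Theorem \ref{convex} is proved in the Appendix.

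\section{General results}\label{general}

Let $T=\varphi(X_1,\ldots,X_n)$ be the lifetime of a coherent system. Its distribution function is $D(F_1(t),\ldots,F_n(t))$, where $D$ is an increasing distortion function (Navarro et al., 2016). If $(U_1,\ldots,U_n)$ is distributed according to the copula, then $D(\bm u)$ is the probability that $\{i:U_i\leq u_i\}$ is a cut set. We first determine the scope of the Schur conditions in Theorems 2.1 and 2.8 of Torrado (2026).

\begin{proposition}\label{rigid}
Let $n\geq3$. If, for some copula, $D$ is Schur-concave (Schur-convex) on $[0,1]^n$, then the system is parallel (series).
\end{proposition}

\begin{proof}
A Schur-concave $D$ is symmetric, so its values at the vertices show that the cut sets are the sets of size at least $k$, for some $k\geq 1$. Suppose $k<n$. Given $i\neq i'$, let $\bm u$ have $u_i=u_{i'}=1/2$, $k-1$ coordinates equal to $1$, and the rest equal to $0$. This vector is majorized by a vertex with $k$ ones, so $D(\bm u)=1$. Hence the events $\{U_i>1/2\}$ are almost surely pairwise disjoint, which is impossible for $n\geq3$. In the Schur-convex case, apply this to $1-D(\bm 1-\bm u)$, the distortion function of the dual system under the survival copula.
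\end{proof}

We call a coherent system a \emph{matroid system} if its minimal path sets are the bases of a matroid $M$ on $E$. Since every component is relevant, $M$ has no loops. We denote its rank by $r$. The class includes $k$-out-of-$n$ systems, networks which work while the surviving links connect all nodes, and storage systems which work while the surviving coordinates of a linear code determine the message. It is closed under series connection. The \emph{symmetry group} $\Gamma$ of a system consists of the permutations of $E$ which preserve its path sets.

Let $\mu$ be the M\"obius function of the lattice of flats of $M$. For $S\subseteq E$, the sum of $\mu(A,E)$ over the flats $A\supseteq S$ is $1$ if $S$ spans $M$, and $0$ otherwise. Therefore, for any joint law of the components,
\begin{equation}\label{mob}
P(T>t)=\sum_{A\text{ flat}}\mu(A,E)\,P(X_i\leq t\text{ for all }i\notin A).
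\end{equation}

An \emph{allocation} is a vector $\bm m$ of positive integers. Under $\bm m$, the $i$th component is a parallel block of $m_i$ units, the blocks being disjoint, and $T(\bm m)$ denotes the system lifetime. If the units fail independently with probability $q$, the reliability is
\begin{equation}\label{Hform}
\sum_{A\text{ flat}}\mu(A,E)\,q^{m(E\setminus A)}=(1-q)^r\sum_{j=0}^{m(E)-r}h_j(\bm m)\,q^j .
\end{equation}
The right side is the $H$-form of the reliability polynomial (Colbourn, 1987). We set $h_j(\bm m)=0$ for $j>m(E)-r$.

All the coefficients $h_j(\bm m)$ in \eqref{Hform} are positive. Indeed, the units form a loopless matroid $M'$ of rank $r$ with $N=m(E)$ elements. Let $H_{M'}$ be its reliability divided by $(1-q)^r$. If $N=r$, then $H_{M'}=1$. Otherwise, conditioning on a unit $e$ which is not a coloop gives $H_{M'}=qH_{M'\setminus e}+H_{M'/e}$. By induction on $N$, the first term has positive coefficients in degrees $1,\ldots,N-r$. The second, in which loops can be discarded, has nonnegative coefficients, constant term $1$ and degree at most $N-r$.

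The following theorem, proved in the Appendix, requires no symmetry.

\begin{theorem}\label{convex}
Consider a matroid system of rank $r$, and let
\[
\mathcal D=\{(\bm x,z)\in[1,\infty)^n\times\mathbb R:\ 0\leq z\leq x(E)-r\}.
\]
There is a function $\hat h:\mathcal D\to(0,\infty)$ such that
\begin{itemize}
\item[i)] $\hat h(\bm m,j)=h_j(\bm m)$ at every integer point of $\mathcal D$;
\item[ii)] $\hat h(\bm x,z)$ is increasing in each $x_i$;
\item[iii)] $1/\hat h$ is convex on $\mathcal D$.
\end{itemize}
\end{theorem}

We can now prove the main comparison.

\begin{theorem}\label{main}
Consider a matroid system with symmetry group $\Gamma$, and let $\bm m$ and $\bm m^*$ be allocations with $\bm m\wG\bm m^*$. Then $h_j(\bm m)\leq h_j(\bm m^*)$ for all $j$. If the units are taken from a pool with exchangeable lifetimes $Z_1,\ldots,Z_N$, where $N\geq m^*(E)$, then
\[
T(\bm m)\leq_{ST}T(\bm m^*).
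\]
\end{theorem}

\begin{proof}
There is a convex combination $\bm x=\sum_{\sigma\in\Gamma}\theta_\sigma\,\sigma\bm m$ with $\bm x\leq\bm m^*$. Clearly $h_j(\sigma\bm m)=h_j(\bm m)$. For $0\leq j\leq m(E)-r$, Theorem \ref{convex} gives
\[
\frac1{h_j(\bm m^*)}\leq\frac1{\hat h(\bm x,j)}\leq\sum_{\sigma}\frac{\theta_\sigma}{h_j(\sigma\bm m)}=\frac1{h_j(\bm m)} .
\]
For larger $j$ we have $h_j(\bm m)=0$, so the first claim holds.

Now fix $t$, and apply to the polynomial identity \eqref{Hform} the linear map which sends $q^a$ to $P(Z_1\leq t,\ldots,Z_a\leq t)$. By \eqref{mob} and exchangeability, the left side becomes $P(T(\bm m)>t)$. Using inclusion--exclusion on the right side, we obtain
\begin{equation}\label{rep}
P(T(\bm m)>t)=\sum_{j=0}^{m(E)-r}h_j(\bm m)\,P(Z_1,\ldots,Z_j\leq t<Z_{j+1},\ldots,Z_{j+r}).
\end{equation}
The probabilities on the right do not depend on the allocation, and the second claim follows.
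\end{proof}

\begin{corollary}\label{equal}
Suppose that the symmetry group of a matroid system is transitive, and that $cn$ exchangeable units are available, with $c$ a positive integer. Among the allocations giving at least one unit to each component, $(c,\ldots,c)$ has the stochastically largest lifetime. This applies to the all-terminal reliability of every connected edge-transitive graph.
\end{corollary}

\begin{proof}
If $m(E)=cn$, the average of $\sigma\bm m$ over $\Gamma$ is $(c,\ldots,c)$.
\end{proof}

\begin{remark}
Units with different marginals and an arbitrary copula become exchangeable when installed in a uniformly random order, so Theorem \ref{main} covers that model too. Moreover, when $m(E)=m^*(E)=N$, the number of sets of $f$ failed units which the system survives is $\sum_jh_j(\bm m)\binom{N-r-j}{f-j}$. Thus $\bm m^*$ is at least as good as $\bm m$ for each number of failures separately. In other words, the signatures (Samaniego, 2007) are stochastically ordered.
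\end{remark}

\begin{example}\label{K4}
Consider the all-terminal network on the complete graph $K_4$, with $12$ units. Let $\bm m^*$ put two units on every link. Let $\bm m$ put three units on each link at one node, and let $\bm m'$ put three units on each link of a triangle, with one unit on the remaining links in both cases. From \eqref{Hform},
\begin{align*}
h(\bm m^*)&=(1,3,6,10,15,21,24,24,18,6),\\
h(\bm m)&=(1,3,6,10,15,18,19,18,12,6),\\
h(\bm m')&=(1,3,6,9,12,15,18,18,12,6),
\end{align*}
in agreement with Corollary \ref{equal}. The vectors $\bm m$ and $\bm m'$ are rearrangements of each other but give different reliabilities, so $\Gamma$ cannot be replaced by the group of all permutations. Here $\Gamma$ contains no transposition, so the usual reduction of majorization to transfers between two coordinates is not available.
\end{example}

The next example shows that, in this generality, the usual stochastic order cannot be replaced by the hazard rate or the reversed hazard rate order.

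\begin{example}\label{nohr}
With probability $1/2$, let the unit lifetimes be i.i.d.\ uniform on $(1,2)$. Otherwise, let them all equal a single uniform variable on $(0,3)$. Take any two allocations with different $h$-vectors. The ratio of their reliability functions equals $1$ on $(0,1)\cup(2,3)$, but is not identically $1$ on $(1,2)$. The same is true of the ratio of their distribution functions. Hence neither ratio is monotone.
\end{example}

\section{Archimedean copulas for matroid systems}\label{arch}

We now turn to components whose distributions depend on a real parameter. Let $n\geq2$ and
\[
C_\psi(\bm u)=\psi\big(\phi(u_1)+\cdots+\phi(u_n)\big)
\]
be an Archimedean copula, where $\phi$ is the pseudo-inverse of the generator $\psi$. Then $\psi$ is continuous and $n$-monotone (McNeil and Ne\v{s}lehov\'a, 2009). In particular, $\psi$ is decreasing and $(-1)^{r-2}\psi^{(r-2)}$ is convex on $(0,\infty)$ for $2\leq r\leq n$. Consequently,
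\begin{equation}\label{diff}
\sum_{i=0}^r(-1)^i\binom ri\psi(s+i\varepsilon)\geq0\qquad\text{for }s\geq0,\ \varepsilon>0,\ 1\leq r\leq n.
\end{equation}

\begin{theorem}\label{tharch}
Let $X_i\sim F(t,\lambda_i)$ and $Y_i\sim G(t,\lambda_i^*)$, with parameters in an interval. Let $T_X$ and $T_Y$ be the corresponding lifetimes of a coherent system with symmetry group $\Gamma$, and suppose $\bm\lambda\geq_\Gamma\bm\lambda^*$.
\begin{itemize}
\item[i)] Suppose that the minimal path sets are the bases of a matroid and that both vectors have copula $C_\psi$. If $\phi(F(t,\lambda))$ is finite and concave in $\lambda$ for each $t>0$, and $F(\cdot,\lambda)\leq_{ST}G(\cdot,\lambda)$ for each $\lambda$, then $T_X\leq_{ST}T_Y$.
\item[ii)] Suppose that the minimal cut sets are the bases of a matroid and that both vectors have survival copula $C_\psi$. If $\phi(\bar F(t,\lambda))$ is finite and concave in $\lambda$ for each $t>0$, and $F(\cdot,\lambda)\geq_{ST}G(\cdot,\lambda)$ for each $\lambda$, then $T_X\geq_{ST}T_Y$.
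\end{itemize}
If the concave function is also increasing (decreasing) in $\lambda$, it suffices that $\bm\lambda\wG\bm\lambda^*$ $(\bm\lambda\geq_{w,\Gamma}\bm\lambda^*)$.
\end{theorem}

\begin{proof}
i) Since the distortion function is increasing, we may assume $G=F$. Fix $t>0$, and put $x_i=\phi(F(t,\lambda_i))$ and $x_i^*=\phi(F(t,\lambda_i^*))$. Under any of the stated hypotheses, Jensen's inequality gives $\bm x\wG\bm x^*$. By \eqref{mob}, the two reliabilities are $\Psi(\bm x)$ and $\Psi(\bm x^*)$, where
\[
\Psi(\bm x)=\sum_{A\text{ flat}}\mu(A,E)\,\psi\big(x(E\setminus A)\big).
\]
For $\varepsilon>0$, let $m_i=\lfloor x_i/\varepsilon\rfloor+1$ and $m_i^*=\lfloor x_i^*/\varepsilon\rfloor+2$. Then $m_i\leq x_i/\varepsilon+1$ and $m_i^*\geq x_i^*/\varepsilon+1$, so $\bm m\wG\bm m^*$. Applying the linear map $q^a\mapsto\psi(a\varepsilon)$ to \eqref{Hform} yields
\[
\Psi(\varepsilon\bm m)=\sum_jh_j(\bm m)\sum_{i=0}^r(-1)^i\binom ri\psi\big((j+i)\varepsilon\big).
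\]
From Theorem \ref{main} and \eqref{diff}, we get $\Psi(\varepsilon\bm m)\leq\Psi(\varepsilon\bm m^*)$. Letting $\varepsilon\to0$ gives $\Psi(\bm x)\leq\Psi(\bm x^*)$.

ii) Interchange the working and failed states in \eqref{mob}. Then $P(T_X\leq t)=\Psi(\bm x)$ with $x_i=\phi(\bar F(t,\lambda_i))$, and the same argument applies.
\end{proof}

\begin{remark}
For matroids of rank one, Theorem \ref{tharch} gives Remarks 3.6 and 3.13 of Torrado (2026) with equal copulas. Thus the conditions found there for parallel and series systems suffice in every rank, once majorization is taken with respect to $\Gamma$.
\end{remark}

\begin{example}
Consider a connected edge-transitive network whose $n$ links have distribution functions $H^{\lambda_i}(t)$, with $\lambda_i>0$. Let the links have the negatively dependent Clayton copula with generator $\psi(s)=\max(1-s,0)^{n-1}$. Then $\phi(H^\lambda(t))=1-H^{\lambda/(n-1)}(t)$ is concave in $\lambda$. By Theorem \ref{tharch}(i), replacing every $\lambda_i$ by their arithmetic mean stochastically increases the all-terminal lifetime, for any baseline distribution $H$.
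\end{example}

\section{Independent case and a converse}\label{indep}

For a system without symmetries, the conclusion of Theorem \ref{main} is trivial. To test a general system, we therefore give it a symmetry by connecting two copies in series.

\begin{theorem}\label{converse}
Let $\varphi$ be a coherent system, and let $\varphi^{(2)}$ be the series connection of two disjoint copies of it, with symmetry group $\Gamma$. The following are equivalent.
\begin{itemize}
\item[i)] $\varphi$ is a matroid system.
\item[ii)] For $\varphi^{(2)}$ and all exchangeable units, $\bm m\geq_\Gamma\bm m^*$ implies $T(\bm m)\leq_{ST}T(\bm m^*)$.
\item[iii)] The same implication holds for i.i.d.\ exponential units.
\end{itemize}
\end{theorem}

\begin{proof}
A direct sum of matroids is a matroid, so (i) implies (ii) by Theorem \ref{main}. Clearly (ii) implies (iii).

Assume (iii). Let $R(\bm x)$ be the reliability of $\varphi$ when its components fail independently with probabilities $e^{-x_i}$. Exchanging the two copies is a symmetry, so we may compare the allocations $(2\bm m,2\bm m')$ and $(\bm m+\bm m',\bm m+\bm m')$. At the time when a unit has failed with probability $e^{-\varepsilon}$, this gives
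\begin{equation}\label{mid}
R(\bm x)R(\bm x')\leq R\big(\tfrac12(\bm x+\bm x')\big)^2
\end{equation}
for $\bm x=2\varepsilon\bm m$ and $\bm x'=2\varepsilon\bm m'$. By continuity, \eqref{mid} holds on $[0,\infty]^n$.

Let $\mathcal I$ be the family of sets of components whose failure the system survives. If (i) fails, then by matroid duality $\mathcal I$ is not the family of independent sets of a matroid. By the local form of the augmentation axiom (Schrijver, 2003, Theorem 39.1), there are a set $K$ and distinct $a,b,c\notin K$ with
\[
K\cup\{a\},\ K\cup\{b,c\}\in\mathcal I,\qquad K\cup\{a,b\},\ K\cup\{a,c\}\notin\mathcal I .
\]
Set the coordinates in $K$ equal to $0$, and those outside $K\cup\{a,b,c\}$ equal to $\infty$. The system then works exactly when $a$ works or both $b$ and $c$ work. In the coordinates $(a,b,c)$, take $\bm x=(s^2,0,0)$ and $\bm x'=(0,s,s)$. As $s\to0$, both $R(\bm x)$ and $R(\bm x')$ are asymptotic to $s^2$, whereas the reliability at the midpoint is asymptotic to $3s^2/4$. This contradicts \eqref{mid}.
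\end{proof}

\section{Concluding remarks}\label{concl}

For matroid systems, group majorization orders positive redundancy allocations under every exchangeable law of the units. Under a concavity condition on the marginals, it also orders heterogeneous components joined by any Archimedean copula. Theorem \ref{converse} and Example \ref{nohr} mark the limits on the structure and on the stochastic order.

Two questions remain open. Our proof uses $m_i\geq1$, and we do not know whether Theorem \ref{main} holds when some components receive no unit. We also do not know whether the function $\hat h$ can be chosen log-concave.

\appendix
\setcounter{section}{1}
\setcounter{theorem}{0}
\setcounter{equation}{0}
\section*{Appendix}

We begin with majorization with respect to a group, which goes back to Mudholkar (1966).

\begin{definition}\label{maj}
Let $\Gamma$ be a group of permutations of $E$, and let $\mathcal C(\bm\lambda)$ be the convex hull of the vectors $\sigma\bm\lambda$, $\sigma\in\Gamma$. We write
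\begin{itemize}
\item[a)] $\bm\lambda\geq_\Gamma\bm\lambda^*$ if $\bm\lambda^*\in\mathcal C(\bm\lambda)$;
\item[b)] $\bm\lambda\wG\bm\lambda^*$ if $\bm\lambda^*\geq\bm x$ coordinatewise for some $\bm x\in\mathcal C(\bm\lambda)$;
\item[c)] $\bm\lambda\geq_{w,\Gamma}\bm\lambda^*$ if $\bm\lambda^*\leq\bm x$ coordinatewise for some $\bm x\in\mathcal C(\bm\lambda)$.
\end{itemize}
\end{definition}

For the group of all permutations, these are majorization, weak supermajorization and weak submajorization (Marshall et al., 2011).

\bigskip

Next we state the facts on matroids which we use. Let $M$ be a loopless matroid of rank $r\geq1$ on $E$, and call a flat \emph{proper} if it is neither $\emptyset$ nor $E$. The \emph{Chow ring} of $M$ is the real commutative algebra generated by variables $y_A$, one for each proper flat. The relations are that $y_Ay_B=0$ for incomparable $A,B$, and that
\[
\alpha=\sum_{A\ni i}y_A
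\]
does not depend on $i\in E$. Then $\beta=\sum_{A\not\ni i}y_A$ does not depend on $i$ either. On the elements of degree $r-1$ there is a linear functional $\deg=\deg_M$, equal to $1$ on the product of the variables of any maximal chain of proper flats.

To a real function $f$ on subsets of $E$ we attach the class
\[
[f]=f(E)\,\alpha+f(\emptyset)\,\beta-\sum_{A\text{ proper}}f(A)\,y_A ,
\]
which depends only on the values of $f$ at flats. A function $c(A)=c_0+\sum_{i\in A}c_i$ is called \emph{affine}. For such a function $[c]=0$, as one checks for $c=1$ and for $c(A)=1_{\{i\in A\}}$. We call a class \emph{nef} if it equals $[f]$ with $f$ supermodular, that is, $f(A\cup B)+f(A\cap B)\geq f(A)+f(B)$ for all $A,B\subseteq E$. After subtracting an affine function, a nef class is $\sum g(A)y_A$ with $g$ submodular and $g(\emptyset)=g(E)=0$. Hence it is a limit of the ample classes of Adiprasito et al.\ (2018).

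\begin{itemize}
\item[(F1)] $\deg(\alpha^{r-1})=1$ and $\deg(\beta^{r-1})=(-1)^r\mu(\emptyset,E)$.
\item[(F2)] Let $A$ be a proper flat. For a function $f$, put $f'(B)=f(B)$ for $B\subseteq A$, and $f''(B)=f(A\cup B)$ for $B\subseteq E\setminus A$. Then
\[
\deg_M\Big(y_A\prod_{k=1}^{r-2}[f_k]\Big)=\sum_{K}\deg_{M|A}\Big(\prod_{k\in K}[f_k']\Big)\,\deg_{M/A}\Big(\prod_{k\notin K}[f_k'']\Big),
\]
where $K$ runs over the subsets of $\{1,\ldots,r-2\}$ of size $\rk A-1$.
\item[(F3)] A product of $r-1$ nef classes has nonnegative degree. If $r\geq3$ and $\Omega$ is a product of $r-3$ nef classes, the form $(\xi,\eta)\mapsto\deg(\xi\eta\,\Omega)$ on classes of degree one has at most one positive eigenvalue.
\end{itemize}

For (F1), see Propositions 5.8 and 9.5 of Adiprasito et al.\ (2018). Fact (F2) is the pullback and pushforward formula of Braden et al.\ (2022, Section 2), written in our notation. Fact (F3) is the limiting form of the mixed Hodge--Riemann relations in degrees zero and one (Adiprasito et al., 2018, Theorem 8.9; see also Ardila et al., 2023, Section 5, and Br\"and\'en and Leake, 2023).

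If $f$ is supermodular, so are $f'$ and $f''$. Hence (F2) and (F3) imply
\begin{equation}\label{eff}
\deg(y_A\,\xi_1\cdots\xi_{r-2})\geq0\qquad\text{for nef }\xi_1,\ldots,\xi_{r-2}.
\end{equation}
Write $\xi\preceq\eta$ if $\eta-\xi$ is a nonnegative combination of the $y_A$. By \eqref{eff}, the degree of a product of nef classes is increasing in each factor with respect to $\preceq$.

From now on $r\geq2$. The first lemma is a wall-crossing computation of a familiar kind.

\begin{lemma}\label{wall}
Let $\mathcal U$ be an upward closed family of flats with $E\in\mathcal U$ and $\emptyset\notin\mathcal U$. For affine $c$, put $L(c)=[c\,1_{\mathcal U}]$. Then, for affine functions $c^{(1)},\ldots,c^{(r-1)}$,
\[
\deg\Big(\prod_{k=1}^{r-1}L(c^{(k)})\Big)=\sum_{A\in\mathcal U}\mu(A,E)\prod_{k=1}^{r-1}c^{(k)}(A).
\]
\end{lemma}

\begin{proof}
Both sides are symmetric and multilinear, so we may take every $c^{(k)}$ equal to $c$. We use induction on $|\mathcal U|$. For $\mathcal U=\{E\}$ we have $L(c)=c(E)\alpha$, and (F1) applies.

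Otherwise, let $A$ be a minimal member of $\mathcal U$, of rank $\rho$. Put $f=c\,1_{\mathcal U}$ and $g=c\,1_{\mathcal U\setminus\{A\}}$. Then $[f]-[g]=-c(A)y_A$, so
\[
[f]^{r-1}-[g]^{r-1}=-c(A)\,y_A\sum_{i=0}^{r-2}[f]^i[g]^{r-2-i}.
\]
No flat strictly below $A$ is in $\mathcal U$, and every flat above $A$ is. In the notation of (F2), this gives
\[
[f']=c(A)\,\alpha_{M|A},\qquad [f'']=0,\qquad [g']=0,\qquad [g'']=-c(A)\,\beta_{M/A}.
\]
Only the term $i=\rho-1$ contributes. By (F1), the degree of the difference is
\[
-c(A)\cdot c(A)^{\rho-1}\cdot(-c(A))^{r-\rho-1}(-1)^{r-\rho}\mu(A,E)=\mu(A,E)\,c(A)^{r-1}.\qedhere
\]
\end{proof}

For $(\bm x,z)\in\mathcal D$, define the affine functions
\[
a_k(A)=z+r-k-x(E\setminus A),\qquad k=1,\ldots,r.
\]
They increase with $A$ and decrease with $k$. For $k\leq r-1$ we have $a_k(\emptyset)<0<a_k(E)$. The positive part $a_k^+$ is a convex function of $x(A)$, so it is supermodular. Therefore the classes
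\begin{equation}\label{ell}
\ell_k=[a_k^+]=(z+r-k)\,\alpha-\sum_{A\text{ proper}}a_k^+(A)\,y_A,\qquad k=1,\ldots,r-1,
\end{equation}
are nef. Now let
\[
\mathcal U=\{A\neq\emptyset\text{ flat}:\ a_{\rk A}(A)\geq0\}.
\]
This family contains $E$, since $a_r(E)=z\geq0$. It is upward closed because, for flats $A\subseteq B$, the condition $x_i\geq1$ gives
\[
x(B\setminus A)\geq|B\setminus A|\geq\rk B-\rk A .
\]
Let $L$ be the linear map of Lemma \ref{wall} for this family. The functions $a_k$ change sign at different flats. The next lemma shows that, inside our products, the single family $\mathcal U$ serves for all of them.

\begin{lemma}\label{replace}
For $k=1,\ldots,r-1$, let $\xi_k$ be either $\ell_k$ or $L(c^{(k)})$ with $c^{(k)}$ an arbitrary affine function. If $\xi_s=\ell_s$, then $\deg(\xi_1\cdots\xi_{r-1})$ does not change when $\xi_s$ is replaced by $L(a_s)$.
\end{lemma}

\begin{proof}
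Write $\xi_k=[f_k]$, with $f_k=a_k^+$ or $f_k=c^{(k)}1_{\mathcal U}$. The function $a_s^+-a_s1_{\mathcal U}$ vanishes at $\emptyset$ and at $E$. Thus $\ell_s-L(a_s)$ is a combination of variables $y_A$, with $A$ of one of the two types below. It suffices to show that $\deg(y_A\prod_{k\neq s}\xi_k)=0$ in each case. Let $\rho=\rk A$.

\emph{Type 1: $A\in\mathcal U$ and $a_s(A)<0$.} Since $a_\rho(A)\geq0$, we have $s>\rho$. Every flat $B\supseteq A$ belongs to $\mathcal U$ and satisfies $a_k(B)\geq0$ for $k\leq\rho$. Hence, for $k=1,\ldots,\rho$, the function $f_k$ agrees with an affine function on these flats, and $[f_k'']=0$. Each term in (F2) assigns only $\rho-1$ factors to $M|A$, so every term vanishes.

\emph{Type 2: $A\notin\mathcal U$ and $a_s(A)>0$.} Since $a_\rho(A)<0$, we have $s<\rho$. Every flat $B\subseteq A$ lies outside $\mathcal U$ and satisfies $a_k(B)<0$ for $k\geq\rho$. Hence $[f_k']=0$ for the $r-\rho$ indices $k=\rho,\ldots,r-1$. Each term in (F2) assigns only $r-\rho-1$ factors to $M/A$, so again every term vanishes.
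\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
If $r=1$, all the $h_j(\bm m)$ in \eqref{Hform} equal $1$, and we take $\hat h=1$. For $r\geq2$, define the continuous functions
\[
V(\bm x,z)=\deg(\ell_1\cdots\ell_{r-1}),\qquad\hat h=V/(r-1)!.
\]

\emph{Integer points.} Here (i) is a case of the formula of Berget et al.\ (2023), and we include a derivation. By Lemmas \ref{replace} and \ref{wall},
\[
V(\bm m,j)=\sum_{A\in\mathcal U}\mu(A,E)\prod_{i=1}^{r-1}(d_A+i),\qquad d_A=j-m(E\setminus A).
\]
If $A\in\mathcal U$, then $d_A\geq\rk A-r\geq1-r$, so the product vanishes unless $d_A\geq0$. Conversely, $d_\emptyset<0$, and every flat with $d_A\geq0$ belongs to $\mathcal U$. Hence
\[
\hat h(\bm m,j)=\sum_{A:\,d_A\geq0}\mu(A,E)\binom{d_A+r-1}{r-1}.
\]
This equals $h_j(\bm m)$, as we see by dividing \eqref{Hform} by $(1-q)^r$ and expanding in powers of $q$.

\emph{Monotonicity and positivity.} In \eqref{ell}, the coefficient of $y_A$ increases with $\bm x$, and that of $\alpha$ does not depend on $\bm x$. So \eqref{eff} gives (ii).

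Every point of $\mathcal D$ lies on a segment from $(\bm x,0)$ to $(\bm x,x(E)-r)$, and $\bm x$ is a convex combination of allocations. Thus the point is a convex combination $\sum_\nu\theta_\nu\bm p_\nu$ of integer points of $\mathcal D$. The coefficient of $y_A$ in \eqref{ell} is concave in $(\bm x,z)$, and that of $\alpha$ is affine. Hence $\ell_k(\bm x,z)\succeq\sum_\nu\theta_\nu\ell_k(\bm p_\nu)$. By \eqref{eff}, (F3) and (i),
\[
V(\bm x,z)\geq\sum_\nu\theta_\nu^{\,r-1}V(\bm p_\nu)>0 .
\]

\emph{Convexity.} Restrict $V$ to a segment in $\mathcal D$ with direction $(\dot{\bm x},\dot z)$, and let primes now denote derivatives along it. All the functions $a_k$ have the same derivative, namely the affine function $v(A)=\dot z-\dot x(E\setminus A)$. Finitely many points divide the segment into open intervals on which the sign (positive, zero or negative) of every $a_k(A)$ is constant.

On such an interval $\mathcal U$ and $L$ are fixed, and $V=\deg\prod_kL(a_k)$ by Lemma \ref{replace}. We differentiate this expression, and then use Lemma \ref{replace} again to restore the factors $\ell_k$. With $w=L(v)$, we obtain
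\[
V'=\sum_sb_s,\qquad V''=\sum_{s\neq u}c_{su},
\]
where the second sum is over ordered pairs and
\[
b_s=\deg\Big(w\prod_{k\neq s}\ell_k\Big),\qquad c_{su}=\deg\Big(w^2\prod_{k\neq s,u}\ell_k\Big).
\]
Fix $s\neq u$, and consider the Gram matrix of $\ell_s,\ell_u,w$ for the form in (F3) with $\Omega=\prod_{k\neq s,u}\ell_k$. It has at most one positive eigenvalue, and its first two diagonal entries are nonnegative. Replacing those entries by zero cannot increase any eigenvalue. So the matrix
\[
\begin{pmatrix}0&V&b_u\\ V&0&b_s\\ b_u&b_s&c_{su}\end{pmatrix}
\]
has at most one positive eigenvalue, and exactly one because $V>0$. As in Huh et al.\ (2022), its determinant $V(2b_sb_u-Vc_{su})$ is therefore nonnegative. Summing over the pairs gives
\[
VV''\leq2\sum_{s\neq u}b_sb_u=2(V')^2-2\sum_sb_s^2\leq2(V')^2 .
\]
This also holds for $r=2$, where $V''=0$. Thus $(1/V)''=\big(2(V')^2-VV''\big)/V^3\geq0$ on each interval.

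At a dividing point, let $\delta_{k,A}\geq0$ be the jump in the derivative of the convex function $a_k^+(A)$. By \eqref{ell} and \eqref{eff}, the jump in $V'$ is
\[
-\sum_{k=1}^{r-1}\ \sum_{A\text{ proper}}\delta_{k,A}\,\deg\Big(y_A\prod_{i\neq k}\ell_i\Big)\leq0 .
\]
Hence $(1/V)'$ can only jump upwards. It follows that $1/V$ is convex on the whole segment, which proves (iii).
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Adiprasito, K., Huh, J. and Katz, E. (2018). Hodge theory for combinatorial geometries. \emph{Ann. of Math.} 188, 381--452.
\item Arab, I., Hadjikyriakou, M. and Oliveira, P. E. (2026). Stochastic ordering of dependent systems under transformation models and Archimedean copulas. arXiv:2604.26026.
\item Ardila, F., Denham, G. and Huh, J. (2023). Lagrangian geometry of matroids. \emph{J. Amer. Math. Soc.} 36, 727--794.
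\item Berget, A., Spink, H. and Tseng, D. (2023). Log-concavity of matroid $h$-vectors and mixed Eulerian numbers. \emph{Duke Math. J.} 172, 3475--3520.
\item Braden, T., Huh, J., Matherne, J., Proudfoot, N. and Wang, B. (2022). A semi-small decomposition of the Chow ring of a matroid. \emph{Adv. Math.} 409, 108646.
\item Br\"and\'en, P. and Huh, J. (2020). Lorentzian polynomials. \emph{Ann. of Math.} 192, 821--891.
\item Br\"and\'en, P. and Leake, J. (2023). Lorentzian polynomials on cones. arXiv:2304.13203.
\item Colbourn, C. J. (1987). \emph{The Combinatorics of Network Reliability}. Oxford University Press.
\item Hu, T. and Wang, Y. (2009). Optimal allocation of active redundancies in $r$-out-of-$n$ systems. \emph{J. Statist. Plann. Inference} 139, 3733--3737.
\item Huh, J., Schr\"oter, B. and Wang, B. (2022). Correlation bounds for fields and matroids. \emph{J. Eur. Math. Soc.} 24, 1335--1351.
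\item Kova\v{c}evi\'c, M. (2026). Maximum probability of independence in transitive matroids. arXiv:2605.23291.
\item Li, X. and Fang, R. (2015). Ordering properties of order statistics from random variables of Archimedean copulas with applications. \emph{J. Multivariate Anal.} 133, 304--320.
\item Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer.
\item McNeil, A. J. and Ne\v{s}lehov\'a, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Ann. Statist.} 37, 3059--3097.
\item Mudholkar, G. S. (1966). The integral of an invariant unimodal function over an invariant convex set: an inequality and applications. \emph{Proc. Amer. Math. Soc.} 17, 1327--1333.
\item Navarro, J., del \'Aguila, Y., Sordo, M. A. and Su\'arez-Llorens, A. (2016). Preservation of stochastic orders under the formation of generalized distorted distributions. Applications to coherent systems. \emph{Methodol. Comput. Appl. Probab.} 18, 529--545.
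\item Oxley, J. (2011). \emph{Matroid Theory}, 2nd ed. Oxford University Press.
\item Pledger, G. and Proschan, F. (1971). Comparisons of order statistics and of spacings from heterogeneous distributions. In \emph{Optimizing Methods in Statistics}, 89--113. Academic Press.
\item Samaniego, F. J. (2007). \emph{System Signatures and Their Applications in Engineering Reliability}. Springer.
\item Schrijver, A. (2003). \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer.
\item Shaked, M. and Shanthikumar, J. G. (1992). Optimal allocation of resources to nodes of parallel and series systems. \emph{Adv. Appl. Probab.} 24, 894--914.
\item Torrado, N. (2026). Comparing the reliability of coherent systems with heterogeneous, dependent and distribution-free components. arXiv:2610.06869.
\end{list}

\end{document}
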